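\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ke}{\mathcal{K}^{\mathrm{e}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\des}{\mathrm{d}}
\DeclareMathOperator{\relu}{ReLU}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
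\newtheorem{remark}{Remark}

\title{On the Safety of Optimal-Decay Control Barrier Functions:
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal-decay control barrier functions (OD-CBFs) certify safety through the
inequality $\dot h\geq-\omega\alpha(h)$, in which the rate $\omega\geq0$ may
vary with the state. Ong, Cohen, Molnar, and Ames proved that, for locally
Lipschitz control affine dynamics and a continuously differentiable OD-CBF $h$,
every locally Lipschitz controller obeying this inequality on $\{h\geq0\}$
keeps trajectories in that set for as long as they exist. Their proof rests on
Nagumo's theorem. This paper gives a short calculus proof under the same
hypotheses. A trajectory $\bx(t)$ that leaves the set is replaced by the
explicit curve $\bx(t)+\varepsilon t\bv$, with $\bv$ a fixed inward vector, and
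one derivative along this curve yields a contradiction. The proof needs no
tangent cone, distance function, auxiliary differential equation, or Gronwall
inequality. We also recover the converse theorem for optimal-decay barrier
functions with zero as a regular value, and shorten the derivation of the
associated safety filter.
\end{abstract}

\section{Introduction}

Control barrier functions (CBFs)~\cite{Ames17} turn the invariance of a set
$\Cc=\{h\geq0\}$ into an inequality on the control input. The inequality
involves a class-$\Ke$ function $\alpha$ that can be hard to select. The
optimal-decay approach~\cite{Zeng21} eases this choice by multiplying $\alpha$
by a factor that is computed online. Its theory was developed by Ong, Cohen,
Molnar, and Ames~\cite{Ong25}. Their main theorem~\cite[Thm.~3]{Ong25} states
that, for locally Lipschitz dynamics and an optimal-decay CBF (OD-CBF), any
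locally Lipschitz controller satisfying the scaled inequality on $\Cc$ makes
$\Cc$ forward invariant. The scaling factor need not be continuous or bounded.

The proof in~\cite{Ong25} reduces this statement to a condition on the boundary
of $\Cc$ and then applies a form of Nagumo's theorem~\cite{Nagumo42}, quoted
without proof as~\cite[Lem.~2]{Ong25}. The difficulty lies in that step. The
vector field may be tangent to the boundary, and no inequality is assumed
outside $\Cc$, so one must rule out a trajectory that leaves tangentially.

There are two standard short ways to do so. The first, due to
Bony~\cite{Bony69}, Brezis~\cite{Brezis70}, and Redheffer~\cite{Redheffer72},
tracks the distance from the trajectory to $\Cc$. In the present setting, it
selects a nearest point of $\Cc$, relates the normals or tangents there to
$\nabla h$, bounds a one-sided derivative of the distance, and integrates the
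resulting differential inequality. The second, found
in~\cite[Sec.~4.2.1]{Blanchini} and recently used for OD-CBFs with infinitely
many constraints in~\cite{Cohen26}, adds a small inward term to the vector
field. It shows by a derivative test that the perturbed system cannot leave
$\Cc$, and then invokes the existence of the perturbed solutions and their
convergence to the original one. A third approach applies a scalar comparison
lemma to $h$ itself~\cite{Konda19,Gessow26}. It requires an inequality on a
neighborhood of $\Cc$, which the theorem does not supply
(see Remark~\ref{rmk:comparison}).

In this paper, we prove~\cite[Thm.~3]{Ong25}, with unchanged hypotheses, by
perturbing the trajectory instead of the vector field. The perturbed curve is
given by a formula, so there is nothing to prove about its existence or its
convergence. Of the second proof above, which is the closest to ours, only the
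derivative test remains. The underlying device is classical: in the comparison
theory of M\"uller, Kamke, and Volkmann for ordered spaces, a weak differential
inequality is made strict by adding a small, growing multiple of a positive
vector to a solution (see~\cite{Walter70,Volkmann72}). Pushing trajectories
inward is also familiar from state-constrained optimal control~\cite{Soner86}.
Our contribution is to observe that a local version of this device, linear in
time, proves the whole theorem with no order structure or convexity. We first
treat optimal-decay barrier functions, recovering~\cite[Thm.~2]{Ong25}, and then
OD-CBFs. Finally, we rederive the optimal-decay safety filter and, for locally
Lipschitz data, its regularity and safety.

\section{Preliminaries}

\textbf{Forward Invariance:}
Let $\Dc\subseteq\real^n$ be open, let $\bF:\Dc\to\real^n$, and consider the
system\footnote{We write $\|\cdot\|$ for the Euclidean norm,
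$\|\bu\|_{\bGamma}^2=\bu^\top\bGamma\bu$, and $\relu(r)=\max\{0,r\}$. Lie
derivatives are $L_\bF h=\nabla h\cdot\bF$ and $L_\bg h=\nabla h^\top\bg$. The
classes $\Kc$ and $\Ke$ consist of the continuous, strictly increasing real
functions that vanish at zero, with domains $\real_{\geq0}$ and $\real$,
respectively.}:
\begin{equation}\label{sys:auto}
  \dot\bx=\bF(\bx).
\end{equation}
Unless stated otherwise, $\Dc=\real^n$. Throughout, $h:\real^n\to\real$ is
continuously differentiable and:
\begin{equation*}
  \Cc=\{\bx\in\real^n \mid h(\bx)\geq0\}.
\end{equation*}

\begin{definition}[Forward Invariance]
We call $\Cc$ \textbf{forward invariant} for~\eqref{sys:auto} if every solution
$\bx:[0,T]\to\Dc$ with $\bx(0)\in\Cc$ satisfies $\bx(T)\in\Cc$.
\end{definition}

As in~\cite{Ames17}, invariance thus refers to all times at which a solution
exists. The phrase ``for all time'' in~\cite{Ong25} must also be read in this
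way: the system $\dot x=x^2+u$, with $h(x)=x$ and the zero controller, satisfies
the hypotheses of Theorem~\ref{thm:main} below and has solutions that escape to
$+\infty$ in finite time.

\textbf{Exit Times:}
Let $\by:[0,T]\to\real^n$ be any differentiable curve with $\by(0)\in\Cc$ and
$\by(T)\notin\Cc$. Since $\Cc$ is closed, there is a largest $s\in[0,T)$ with
$\by(s)\in\Cc$, which we call the \emph{last exit time} of $\by$. As
$h(\by(t))<0$ for $t\in(s,T]$, continuity and the right difference quotients at
$s$ give:
\begin{equation}\label{eq:exit}
  h(\by(s))=0,\qquad \nabla h(\by(s))\cdot\dot\by(s)\leq0.
\end{equation}

\textbf{Control Systems:}
We study control affine systems:
\begin{equation}\label{sys:ctrl}
  \dot\bx=\bff(\bx)+\bg(\bx)\bu,\qquad \bu\in\real^m,
\end{equation}
where $\bff:\real^n\to\real^n$ and $\bg:\real^n\to\real^{n\times m}$ are locally
Lipschitz. A controller $\bu=\bk(\bx)$ produces the closed-loop
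system~\eqref{sys:auto} with $\bF=\bff+\bg\bk$, which is locally Lipschitz
whenever $\bk$ is.

\section{Optimal-Decay CBFs}

Each safety result below follows from one boundary criterion. Its statement is
classical, and its proof is the main point of this paper.

\begin{lemma}\label{lem:boundary}
Let $\bF$ be locally Lipschitz on the open set $\Dc$, and suppose that for all
$\bz\in\Dc$:
\begin{equation}\label{eq:boundary}
  h(\bz)=0\implies \nabla h(\bz)\neq\bzero\ \wedge\ L_\bF h(\bz)\geq0.
\end{equation}
Then $\Cc$ is forward invariant for~\eqref{sys:auto}.
\end{lemma}

\begin{proof}
Suppose that a solution $\bx$ starts in $\Cc$ and ends outside it. Restarting
the clock at its last exit time, we may assume that $h(\bx(0))=0$ and
$\bx(t)\notin\Cc$ for $t\in(0,T]$.

Let $\bv$ be the unit vector in the direction of $\nabla h(\bx(0))$. Since
$\nabla h\cdot\bv=\|\nabla h\|>0$ at $\bx(0)$, there is an open ball
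$\Bc\subseteq\Dc$ around $\bx(0)$ on which $\bF$ has a Lipschitz constant $\ell$
and:
\begin{equation}\label{eq:inward}
  \nabla h\cdot\bv>\tfrac12\|\nabla h\|.
\end{equation}
Decrease $T>0$ so that $\bx([0,T])\subset\Bc$ and $\ell T\leq\frac12$. Because
$\Bc$ and $\real^n\setminus\Cc$ are open, we can fix $\varepsilon>0$ so small
that the curve:
\begin{equation*}
  \by(t)=\bx(t)+\varepsilon t\bv,\qquad t\in[0,T],
\end{equation*}
also lies in $\Bc$ and ends outside $\Cc$. It starts at $\bx(0)\in\Cc$, so it
has a last exit time $s$. At $\bz=\by(s)$ we have $h(\bz)=0$ and
$\|\bF(\bx(s))-\bF(\bz)\|\leq\ell\varepsilon s\leq\varepsilon/2$. Therefore:
\begin{align*}
  \nabla h(\bz)\cdot\dot\by(s)
  &=\nabla h(\bz)\cdot\big(\bF(\bx(s))+\varepsilon\bv\big)\\
  &\geq\underbrace{L_\bF h(\bz)}_{\geq0\text{ by }\eqref{eq:boundary}}
  +\,\varepsilon\underbrace{\big(\nabla h(\bz)\cdot\bv
  -\tfrac12\|\nabla h(\bz)\|\big)}_{>0\text{ by }\eqref{eq:inward}}.
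\end{align*}
This is positive, contradicting~\eqref{eq:exit}.
\end{proof}

\begin{remark}
The perturbation adds an inward velocity of size $\varepsilon$, but displaces
the state by only $\varepsilon t$. For short times, the added velocity therefore
outweighs the change in $\bF$ caused by the displacement. The proof uses one
given solution and one value of $\varepsilon$. It invokes no theorem about
differential equations, not even existence or uniqueness.
\end{remark}

\subsection{Optimal-Decay BFs}

We first apply the lemma to systems without inputs.

\begin{definition}[Optimal-Decay BF~\cite{Ong25}]
We call $h$ an \textbf{optimal-decay barrier function} (OD-BF)
for~\eqref{sys:auto} on $\Cc$ if some $\alpha\in\Kc$ and some function
$\theta:\real^n\to\real_{\geq0}$ satisfy:
\begin{equation}\label{eq:od}
  L_\bF h(\bx)\geq-\theta(\bx)\alpha(h(\bx))\quad\text{for all }\bx\in\Cc.
\end{equation}
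\end{definition}

\begin{theorem}[{\cite[Thm.~2]{Ong25}}]\label{thm:converse}
Assume that $\bF$ is locally Lipschitz and that $\nabla h$ does not vanish on
$\{h=0\}$. Then $h$ is an OD-BF if and only if $\Cc$ is forward invariant.
\end{theorem}

\begin{proof}
Since $\alpha(0)=0$, inequality~\eqref{eq:od} gives $L_\bF h\geq0$ on $\{h=0\}$,
and Lemma~\ref{lem:boundary} yields invariance.

Conversely, let $\Cc$ be forward invariant and $h(\bz)=0$. A locally Lipschitz
system has a local solution $\bx$ with $\bx(0)=\bz$ (Picard--Lindel\"of). Along
it, $h(\bx(t))\geq0=h(\bx(0))$, so $L_\bF h(\bz)\geq0$. Following~\cite{Ong25},
take any $\alpha\in\Kc$ and set:
\begin{equation}\label{eq:theta}
  \theta=\frac{\relu(-L_\bF h)}{\alpha(h)}\ \text{ where }h>0,
  \qquad\theta=0\ \text{ elsewhere}.
\end{equation}
Then~\eqref{eq:od} holds both where $h>0$ and where $h=0$.
\end{proof}

\subsection{Optimal-Decay CBFs}

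We now turn to control systems and the main theorem.

\begin{definition}[Optimal-Decay CBF~\cite{Ong25}]
We call $h$ an \textbf{optimal-decay control barrier function} (OD-CBF)
for~\eqref{sys:ctrl} on $\Cc$ if, for some $\alpha\in\Ke$ and every $\bx\in\Cc$:
\begin{equation}\label{eq:odcbf}
  \sup_{\bu\in\real^m,\ \omega\geq0}
  \big[L_\bff h(\bx)+L_\bg h(\bx)\bu+\omega\alpha(h(\bx))\big]>0.
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Thm.~3]{Ong25}}]\label{thm:main}
Let $h$ be an OD-CBF for~\eqref{sys:ctrl} on $\Cc$. Let $\bk:\real^n\to\real^m$
be locally Lipschitz, and suppose that some function
$\theta:\real^n\to\real_{\geq0}$ satisfies:
\begin{equation}\label{eq:enforced}
  L_\bff h(\bx)+L_\bg h(\bx)\bk(\bx)\geq-\theta(\bx)\alpha(h(\bx))
\end{equation}
for all $\bx\in\Cc$. Then $\Cc$ is forward invariant for the closed-loop system.
\end{theorem}

\begin{proof}
Let $h(\bz)=0$, so that $\alpha(h(\bz))=0$. Then $\nabla h(\bz)\neq\bzero$,
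since otherwise the supremum in~\eqref{eq:odcbf} would be zero.
Moreover,~\eqref{eq:enforced} reads $L_\bF h(\bz)\geq0$ for $\bF=\bff+\bg\bk$.
Hence~\eqref{eq:boundary} holds, and Lemma~\ref{lem:boundary} applies.
\end{proof}

This reduction to the boundary is the one in~\cite{Ong25}. Together
with~\eqref{eq:exit} and the proof of Lemma~\ref{lem:boundary}, it forms the
entire proof of the main theorem.

\begin{remark}\label{rmk:comparison}
One might hope to apply Gronwall's inequality directly to $h(\bx(t))$, through a
local bound $L_\bF h\geq-K|h|$. The hypotheses of Theorem~\ref{thm:main} imply
no such bound. On $\real^2$, take $\bff=(1,0)^\top$, $\bg=(0,1)^\top$, $\bk=0$,
and the continuously differentiable function:
\begin{equation*}
  h(\bx)=x_2\big(1+\|\bx\|^{1/2}\big).
\end{equation*}
On $\{h=0\}$ we have $L_\bg h\geq1$ and $L_\bF h=0$. Thus $h$ is an OD-CBF,
and~\eqref{eq:enforced} holds with $\theta$ from~\eqref{eq:theta}. At
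$\bx=(r,-r)$ with $r\downarrow0$, however, $|h|/r\to1$ while
$L_\bF h=-2^{-7/4}\sqrt r$.
\end{remark}

\section{Application to the Safety Filter}

Controllers satisfying~\eqref{eq:enforced} are usually obtained from a quadratic
program (QP). Given $\alpha\in\Ke$, a desired controller
$\bk_\des:\real^n\to\real^m$, a desired rate $\theta_\des\geq0$, a symmetric
positive definite matrix $\bGamma$, and $p>0$, the pair
$(\bk(\bx),\theta(\bx))$ is defined as the minimizer of:
\begin{equation}\label{eq:qp}
\begin{aligned}
  \min_{\bu\in\real^m,\ \omega\geq\theta_\des}\ \ &
  \tfrac12\|\bu-\bk_\des(\bx)\|_{\bGamma}^2+\tfrac12p(\omega-\theta_\des)^2\\
  \text{s.t.}\ \ &L_\bff h(\bx)+L_\bg h(\bx)\bu\geq-\omega\alpha(h(\bx)).
\end{aligned}
\end{equation}
In~\cite{Ong25}, this QP is solved through four Karush--Kuhn--Tucker cases, and
Lipschitz continuity is checked separately where the denominator of the solution
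vanishes. We instead use the usual argument for projecting onto a half-space,
and choose a denominator that is positive on all of $\Cc$. Omitting the argument
$\bx$, define:
\begin{gather*}
  a=L_\bff h+L_\bg h\,\bk_\des+\theta_\des\alpha(h),\qquad
  \bb=\bGamma^{-1}L_\bg h^\top,\\
  c=\alpha(h)/p,\qquad c_+=\relu(c),\qquad d=\|\bb\|_{\bGamma}^2+pc_+^2.
\end{gather*}

\begin{proposition}[{cf.~\cite[Lem.~4, Prop.~2]{Ong25}}]\label{prop:qp}
Let $h$ be an OD-CBF for~\eqref{sys:ctrl} on $\Cc$. The set
$\Dc=\{d+\relu(a)>0\}$ contains $\Cc$, and on $\Dc$ the QP~\eqref{eq:qp} has the
unique solution:
\begin{equation}\label{eq:filter}
\begin{gathered}
  \bk=\bk_\des+\lambda\bb,\qquad\theta=\theta_\des+\lambda c_+,\\
  \lambda=\frac{\relu(-a)}{d+\relu(a)}.
\end{gathered}
\end{equation}
If, in addition, $\alpha$, $\nabla h$, and $\bk_\des$ are locally Lipschitz,
then $\Dc$ is open, $\bk$ and $\theta$ are locally Lipschitz on $\Dc$, and $\Cc$
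is forward invariant for the closed-loop system.
\end{proposition}

\begin{proof}
At a point of $\Cc$ where $d=0$, we have $L_\bg h=\bzero$ and $h=0$,
so~\eqref{eq:odcbf} says that $a=L_\bff h>0$. Hence $\Cc\subseteq\Dc$.

Fix a point of $\Dc$. Equip $\real^{m+1}$ with the inner product
$\langle\cdot,\cdot\rangle$ whose matrix is $\operatorname{diag}(\bGamma,p)$,
and write $|\cdot|$ for its norm. In the variable
$\bw=(\bu-\bk_\des,\,\omega-\theta_\des)$, the QP minimizes $|w|$-squared,
that is, $|\bw|^2$, subject to:
\begin{equation*}
  \langle(\bb,c),\bw\rangle\geq-a,\qquad w_{m+1}\geq0.
\end{equation*}
If $a\geq0$, the minimizer is $\bw=\bzero$, in agreement with $\lambda=0$. If
$a<0$, put $\bq=(\bb,c_+)$, so that $|\bq|^2=d>0$ and $\lambda|\bq|^2=-a$. The
point $\lambda\bq$ is feasible because $cc_+=c_+^2$. Every feasible $\bw$
satisfies
$\langle\bq,\bw\rangle\geq\langle(\bb,c),\bw\rangle\geq\lambda|\bq|^2$, and so:
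\begin{equation*}
  |\bw-\lambda\bq|^2
  =|\bw|^2-2\lambda\langle\bq,\bw\rangle+|\lambda\bq|^2
  \leq|\bw|^2-|\lambda\bq|^2.
\end{equation*}
Thus $\lambda\bq$ is the unique minimizer, which is~\eqref{eq:filter}.

Under the additional assumptions, $a$, $\bb$, $c_+$, and $d$ are locally
Lipschitz, so $\Dc$ is open. The denominator of $\lambda$ is positive on $\Dc$,
so $\lambda$, $\bk$, and $\theta$ are locally Lipschitz there. The constraint
in~\eqref{eq:qp} gives~\eqref{eq:enforced}, which implies~\eqref{eq:boundary} as
in the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:boundary}, applied on
$\Dc$, gives forward invariance.
\end{proof}

\section{Conclusion}

We proved the OD-CBF safety theorem of~\cite{Ong25} under its original
hypotheses by differentiating $h$ along one explicit perturbation of a
trajectory. The same argument gave the sufficiency part of the OD-BF
characterization and, for locally Lipschitz data, the safety of the
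optimal-decay QP.

The argument is short because it exploits two features of this setting: the
vector field is locally Lipschitz, and each boundary point has a strictly inward
direction. It does not prove Nagumo's theorem for arbitrary closed sets or for
merely continuous vector fields. We have also not revisited the stability and
higher-order results of~\cite{Ong25}.

\end{document}
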